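\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\val}{val}

\title{A Short Proof of Hardness for Conservative Dynamic Interval Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gong and Toriello showed that their conservative model of interval scheduling with random start and end times is NP-hard. We give a short proof by a direct reduction from independent set, with one task and one slot per vertex. The proof needs no description of optimal policies, and it establishes strong NP-hardness with unit weights and single-slot tasks. We also derive an inapproximability bound, solve the case of contiguous supports, and give a separate reduction for the non-conservative model.
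\end{abstract}

\section{Introduction}

In \emph{interval scheduling}, each of $n$ weighted tasks requests an interval of time slots, and the goal is a heaviest collection of disjoint requests. This is the maximum weight independent set problem on an interval graph, and a textbook dynamic program solves it~\cite{KT}. If a request may instead be a union of intervals, the conflict graph can be arbitrary, and the problem inherits the hardness of independent set; see Bar-Yehuda et al.~\cite{BHNSS}.

Several stochastic packing models disclose an item's requirements only after the item is chosen. Dean, Goemans and Vondr\'ak~\cite{DGV} study items with random sizes. Muir and Toriello~\cite{MT} study \emph{dynamic node packing}, an independent set problem with random edges, and prove it NP-hard even on stars. Gong and Toriello~\cite{GT} introduce two such models for interval scheduling. One deletes a task when it actually conflicts with an accepted task; the other, the \emph{conservative} model, deletes it as soon as a conflict is possible.

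The NP-hardness of the conservative model is Theorem~3.2 of~\cite{GT}, and the proof there is the only earlier one we know. It builds a star-shaped instance and follows~\cite{MT} to reduce policies to subsets of leaves. It then computes the value of each subset, takes logarithms, and encodes a partition instance $(\zeta_i)$ in the probabilities $e^{-\zeta_i}$. Since these numbers are irrational, a finite encoding also calls for a rounding argument.

We avoid all of these steps with one observation: conservative deletion depends on which slots a task \emph{can} occupy, however unlikely they are. We may therefore write any graph into the supports while keeping the tasks almost deterministic. Encoding a graph by disconnected sets of slots is familiar from split intervals~\cite{BHNSS}; here the sets are supports, and each task occupies just one slot. The whole argument is the proof of Theorem~\ref{thm:main}, which uses only the NP-hardness of independent set and a union bound. The results after it are supplements.

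\section{Scheduling with Random Start and End Times}

We recall the models of~\cite{GT}. There are slots $[m]$ and tasks $[n]$. Task $i$ has a weight $w_i\geq0$ and a random interval $I_i\subseteq[m]$; the intervals are independent and have known distributions. An \emph{interval task} has independent start and end times, and no possible start is later than a possible end. A \emph{singleton task} occupies one random slot, drawn from an arbitrary distribution on $[m]$. The \emph{support} $H_i$ is the set of slots that belong to $I_i$ with positive probability.

While tasks remain, the scheduler accepts one of them, say $i$, collects $w_i$, and learns $I_i$. Another remaining task $j$ is then deleted
\begin{itemize}
\item if $I_i\cap I_j\neq\emptyset$, in \emph{dynamic scheduling with random start and end times (DSRSE)};
\item if $I_i\cap H_j\neq\emptyset$, in the \emph{conservative} model \emph{(CDSRSE)}.
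\end{itemize}
A \emph{policy} $\pi$ chooses each task from the intervals and deletions observed so far. We write $\val(\pi)$ for its expected total weight and $\OPT:=\max_\pi\val(\pi)$. A randomized policy is a mixture of deterministic ones, so we consider only deterministic policies.

Inputs are rational, with distributions listed slot by slot. A model is \emph{NP-hard} if computing $\OPT$ is, and \emph{strongly NP-hard} if this remains true when all numerators and denominators in the instance are polynomially bounded. We use $\alpha(G)$ for the largest size of an independent set in a graph $G$; deciding whether $\alpha(G)\geq k$ is NP-complete~\cite{Karp}.

\section{Conservative DSRSE}

In this section, we prove the main theorem. The smallest interesting case already shows the mechanism.

\begin{example}
Take three singleton tasks of unit weight with supports $\{1,2\}$, $\{1,2,3\}$ and $\{2,3\}$, the closed neighborhoods of the path $1$--$2$--$3$. Suppose task $i$ takes each slot of its support other than $i$ with a small probability $\varepsilon$. If we begin with task $2$, it usually takes slot $2$ and deletes both other tasks; the value is $1+2\varepsilon$. If we begin with task $1$, it usually deletes only task $2$; the value is $2-\varepsilon$, close to the independence number of the path.
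\end{example}

\begin{theorem}\label{thm:main}
CDSRSE is strongly NP-hard, even when every task is a singleton task of weight one.
\end{theorem}

\begin{proof}
Let $G$ be a graph on $[n]$. Create $n$ slots and $n$ singleton tasks of weight one. Task $i$ takes slot $j$ with probability $1/(2n^3)$ for each neighbor $j$ of $i$, and takes slot $i$ with the remaining probability. Thus $H_i$ consists of $i$ and its neighbors.

Let $\mathcal H$ be the event that every task $i$ takes slot $i$. On $\mathcal H$, accepting a task deletes exactly its remaining neighbors in $G$. Hence the set $A_\pi$ that a policy $\pi$ accepts on $\mathcal H$ is independent. Conversely, a policy that tries the members of a maximum independent set first accepts all of them on $\mathcal H$. Therefore $\max_\pi|A_\pi|=\alpha(G)$.

By the union bound, $\mathcal H$ fails with probability at most $n(n-1)/(2n^3)<1/(2n)$. A policy always earns between $0$ and $n$, so
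\begin{equation}\label{eq:close}
\bigl|\val(\pi)-|A_\pi|\bigr|<\tfrac12\qquad\text{for every policy }\pi.
\end{equation}
Maximizing over $\pi$ gives $|\OPT-\alpha(G)|<\frac12$. Thus, for an integer $k$, we have $\alpha(G)\geq k$ if and only if $\OPT\geq k-\frac12$. All numerators and denominators in the instance are at most $2n^3$.
\end{proof}

\begin{remark}
The instances in~\cite{GT} use only a deterministic interval task and singleton tasks with two possible slots. A variant of our reduction also uses only these two kinds of task, although it is not a star. Let $G=(V,E)$ have no isolated vertices. Give each vertex $u$ a block of consecutive slots $(u,e)$, one per incident edge $e$, and a deterministic task filling the block. For each edge $e=uv$, add a singleton task that takes slot $(u,e)$ with probability $1-\varepsilon$ and slot $(v,e)$ otherwise, and a second one with $u,v$ exchanged. All $n$ tasks have weight one, and $\varepsilon=1/(2n^3)$.

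Suppose every singleton task takes its likely slot, and let $U$ be the set of vertices whose blocks are accepted. At most one task per edge is accepted, and none for the set $E(U)$ of edges inside $U$. The total is at most $|E|+|U|-|E(U)|\leq|E|+\alpha(G)$. For equality, fix a maximum independent set $U$, accept for each edge a task whose likely slot lies outside the blocks of $U$, and then accept those blocks. The same union bound gives $\bigl|\OPT-|E|-\alpha(G)\bigr|<\frac12$.
\end{remark}

\subsection{Approximation}

Inequality~\eqref{eq:close} holds for every policy, so finding good decisions is hard as well. A \emph{polynomial-time policy} is a deterministic polynomial-time algorithm that maps an instance and a history to the next task. We use Zuckerman's theorem~\cite{Zuck}: for every $\delta>0$, it is NP-hard to approximate maximum clique, or equivalently maximum independent set, within a factor $n^{1-\delta}$ on $n$-vertex graphs.

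\begin{corollary}
Let $0<\delta<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time policy for CDSRSE guarantees value at least $\OPT/n^{1-\delta}$, even for singleton tasks of weight one.
\end{corollary}

\begin{proof}
Simulating such a policy $\pi$ on $\mathcal H$ produces the nonempty independent set $A_\pi$ in polynomial time. By~\eqref{eq:close}, $\val(\pi)\leq\frac32|A_\pi|$ and $\OPT\geq\frac12\alpha(G)$. Hence $|A_\pi|\geq\alpha(G)/(3n^{1-\delta})$, which is at least $\alpha(G)/n^{1-\delta/2}$ for large $n$.
\end{proof}

The exponent is best possible, since starting with a heaviest task earns at least $\OPT/n$.

\subsection{Contiguous supports}

Both our reduction and that of~\cite{GT} use singleton tasks whose supports have gaps. Unless $\mathrm P=\mathrm{NP}$, this is unavoidable.

\begin{proposition}
If every support $H_i$ is an interval, CDSRSE can be solved in polynomial time. In particular, this holds when all tasks are interval tasks.
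\end{proposition}

\begin{proof}
In CDSRSE, the history reveals nothing about the intervals of the remaining tasks. The optimal value with remaining set $U$ therefore satisfies $V(\emptyset)=0$ and
\[
V(U)=\max_{i\in U}\bigl\{w_i+\E\,V(\{j\in U:H_j\cap I_i=\emptyset\})\bigr\}.
\]
If no support in $U$ meets a support in $U'$, then $V(U\cup U')=V(U)+V(U')$. Indeed, by induction on $|U|+|U'|$, the best first choice in $U$ yields this sum, and so does the best first choice in $U'$.

Let $f(a,b):=V(\{j:H_j\subseteq[a,b]\})$, which is zero when the set is empty. After one task $i$ in this set is accepted, each survivor has its support entirely to the left or entirely to the right of $I_i$. Thus
\[
f(a,b)=\max_{i:H_i\subseteq[a,b]}\bigl\{w_i+\E f(a,\min I_i-1)+\E f(\max I_i+1,b)\bigr\}.
\]
This gives $\OPT=f(1,m)$ and an optimal policy in $O(nm^3)$ arithmetic operations. Each $f(a,b)$ is the value of a policy, so its denominator divides the product of the input denominators, and all numbers have polynomial length.
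\end{proof}

\section{Non-Conservative DSRSE}

In this section, we turn to DSRSE, whose NP-hardness is derived in~\cite[Proposition~2.1]{GT} from the star theorem of~\cite{MT}. For completeness we give a direct proof, which also yields strong NP-hardness. Unlikely slots no longer cause likely deletions, so we read the answer from the first-order term of the expected loss.

We reduce from \emph{feedback arc set}, the standard hard ordering problem~\cite{Karp}. Given a loopless digraph, it asks for the minimum number $\tau$, over all orders of the vertices, of arcs $(u,v)$ with $v$ before $u$.

\begin{proposition}
DSRSE is strongly NP-hard, even with weights in $\{2,3\}$.
\end{proposition}

\begin{proof}
Let the digraph have vertex set $V$ and arcs $1,\ldots,h$, with $h\geq1$. Set $W:=2|V|+3h$ and $K:=9h^2W$. For each arc $a$, create a deterministic task $L_a$ of weight $3$ on the block $[2a-1,2a]$, and a deterministic task $R_a$ of weight $2$ on slot $2a$. Each vertex $v$ is a singleton task of weight $2$. With $d_v$ its total degree, it takes a private slot with probability $K/(K+d_v)$. Otherwise it is \emph{displaced}: it takes slot $2a-1$ for an arc $a$ leaving $v$, or slot $2a$ for an arc $a$ entering $v$, each with probability $1/(K+d_v)$.

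Define the \emph{loss} as $W$ minus the weight earned. Block $a$ earns at most $3$, or at most $4$ if the tail of $a$ is displaced into it, and a displaced vertex leaves its private slot empty. So the loss is an integer in $[0,W]$.

Fix a policy $\pi$. Let $\ell_0$ be its loss when no vertex is displaced, an event of probability $p:=\prod_vK/(K+d_v)$. Let $\ell_a^-$ and $\ell_a^+$ be its losses when the only displacement is into slot $2a-1$ and slot $2a$, respectively. There are at most $(2h)^k$ realizations with $k$ displacements, each of probability $pK^{-k}$. Hence
\begin{equation}\label{eq:loss}
\frac Kp\bigl(W-\val(\pi)\bigr)=K\ell_0+\sum_a(\ell_a^-+\ell_a^+)+\theta,
\qquad
0\leq\theta\leq KW\sum_{k\geq2}\Bigl(\frac{2h}K\Bigr)^k\leq\frac{8h^2W}K<1.
\end{equation}

We first show that~\eqref{eq:loss} is at least $3h+\tau$. This is clear if $\ell_0\geq1$, since $K\geq4h$. If $\ell_0=0$, then without displacements $\pi$ accepts exactly the vertices and the tasks $L_a$, in some order $\prec$. Consider an arc $a=(u,v)$. The block bounds above give $\ell_a^-\geq1$ and $\ell_a^+\geq2$. With a single displacement into block $a$, the policy sees nothing different until it accepts $L_a$ or the displaced vertex. Thus $L_a\prec u$ forces $\ell_a^-\geq2$, because the block earns only $3$. Likewise $v\prec L_a$ forces $\ell_a^+\geq3$, because the block earns only $2$. If $v\prec u$, at least one of these cases occurs. Summing over the arcs proves the bound.

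Now take a vertex order attaining $\tau$. Try the vertices in this order, each followed by the tasks $L_a$ of its outgoing arcs, and try all tasks $R_a$ last, skipping deleted tasks. Then $\ell_0=0$. For $a=(u,v)$ we have $\ell_a^-=1$, since $u$ and $R_a$ share the block. Also $\ell_a^+=2$ if $u$ precedes $v$, and $\ell_a^+=3$ otherwise. For this policy, \eqref{eq:loss} equals $3h+\tau+\theta$.

It follows that $\lfloor K(W-\OPT)/p\rfloor=3h+\tau$, so $\OPT$ determines $\tau$ in polynomial time. All numerators and denominators in the instance are at most $K+h$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BHNSS}
R.~Bar-Yehuda, M.~M. Halld\'orsson, J.~Naor, H.~Shachnai, and I.~Shapira,
\emph{Scheduling split intervals},
SIAM J. Comput., 36 (2006), pp.~1--15.

\bibitem{DGV}
B.~C. Dean, M.~X. Goemans, and J.~Vondr\'ak,
\emph{Adaptivity and approximation for stochastic packing problems},
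in Proc. 16th ACM--SIAM Symposium on Discrete Algorithms, 2005, pp.~395--404.

\bibitem{GT}
R.~Gong and A.~Toriello,
\emph{Dynamic interval scheduling with random start and end times},
arXiv:2602.07217, 2026.

\bibitem{Karp}
R.~M. Karp,
\emph{Reducibility among combinatorial problems},
in Complexity of Computer Computations, Plenum, 1972, pp.~85--103.

\bibitem{KT}
J.~Kleinberg and \'E.~Tardos,
\emph{Algorithm Design},
Addison-Wesley, 2006.

\bibitem{MT}
C.~Muir and A.~Toriello,
\emph{Dynamic node packing},
Math. Program., 196 (2022), pp.~875--906.

\bibitem{Zuck}
D.~Zuckerman,
\emph{Linear degree extractors and the inapproximability of Max Clique and Chromatic Number},
Theory Comput., 3 (2007), pp.~103--128.

\end{thebibliography}
\end{document}
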